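# Global Stability Analysis of Sharpness-Aware Minimization: Tight Conditions on Learning Rate, Momentum, and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can stall near saddle points, and large momentum and small batches have been proposed as remedies. We determine when SAM, as used in practice, is guaranteed to converge: with a normalized perturbation of constant radius $\rho$, learning rate $\eta$, momentum $\gamma$, and batch size $B$. Suppose the losses have curvature between $-\mu$ and $\beta$ and gradient variance at most $\sigma^2$. We prove that the smallest gradient norm SAM is guaranteed to reach is, up to universal constants,
$$\mu\rho+\frac{\eta\beta^2\rho}{(1-\gamma)^2}+\Big(\frac{\beta\rho\sigma^2}{B}\Big)^{1/3},$$
whenever this quantity lies below a small multiple of the known floor $\beta\rho$. Only the first term involves negative curvature. We then settle an open problem of Si and Yun (2023), against their expectation: full-batch SAM minimizes every smooth convex loss, for every radius. For convex losses we give conditions on all hyperparameters that are necessary and sufficient for accuracy $\varepsilon$, up to logarithms. The batch size must be of order $\varepsilon^{-3}$, and the number of iterations of order $\varepsilon^{-2}/(1-\gamma)$. Thus, in the worst case, momentum slows down optimally tuned SAM.

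## 1. Introduction

The generalization of a neural network is often linked to the flatness of its training loss around the learned weights. Foret et al. (2021) turned this idea into *sharpness-aware minimization* (SAM), which takes an ascent step of fixed length and uses the gradient found there for descent. SAM is now widely used, usually with mini-batches and momentum.

The ascent step also changes where training can stop. Kim et al. (2023) showed that a saddle point can attract SAM. From a diffusion model near the saddle, they argued that more momentum and smaller batches ease this convergence instability. Their analysis is local, and it leaves two global questions. Are saddle points the only obstacle? What do momentum and batch size do over a whole run?

Existing convergence theory does not answer these questions. For a constant radius, the general stochastic and nonconvex guarantees stop at gradient norm of order $\beta\rho$. Even for exact gradients and a smooth convex loss, Si and Yun (2023) left open whether SAM approaches the minimum value.

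This paper answers both questions with matching upper and lower bounds. Our contributions are:

- We find the worst-case stationarity floor of SAM up to constants. It has three sources: negative curvature, oscillation, and gradient noise.
- We prove that full-batch SAM minimizes every smooth convex loss. With a tuned constant learning rate, its worst-case error after $T$ steps is $\tilde\Theta(T^{-1/2})$.
- We show that momentum and small batches each create an instability of their own on convex losses. The sharp scalings are $\eta/(1-\gamma)^2$ and $B^{-1/3}$. The batch-size lower bound also holds for Adam, Nesterov momentum, and any learning-rate schedule.

## 2. Background

Let $\ell(w)=\mathbb E_\xi\,\ell(w;\xi)$ for $w\in\mathbb R^d$, with $\ell^*=\inf\ell>-\infty$. At step $t$, let $\ell_t$ be the average loss over $B$ fresh independent samples. SAM with radius $\rho>0$, learning rate $\eta>0$ and momentum $\gamma\in[0,1)$ is
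$$
w_t^p=w_t+\rho\frac{\nabla\ell_t(w_t)}{\|\nabla\ell_t(w_t)\|},\qquad h_t=\nabla\ell_t(w_t^p),\qquad m_t=\gamma m_{t-1}+h_t,\qquad w_{t+1}=w_t-\eta m_t. \tag{1}
$$
Here $m_{-1}=0$, and $w_t^p=w_t$ if the mini-batch gradient vanishes. Equivalently, $w_{t+1}=w_t+\gamma(w_t-w_{t-1})-\eta h_t$ with $w_{-1}=w_0$. We write
$$\alpha=\frac{\eta}{1-\gamma},\qquad \kappa=\frac{\eta}{(1-\gamma)^2},\qquad \nu^2=\frac{\sigma^2}{B}.$$

**Assumption 1.** Each sample loss is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. For some $\mu\in[0,\beta]$, each function $\ell(\cdot\,;\xi)+\frac\mu2\|\cdot\|^2$ is convex. Sample gradients are unbiased, and $\mathbb E\|\nabla\ell(w;\xi)-\nabla\ell(w)\|^2\le\sigma^2$ for all $w$.

This assumption holds throughout. The parameter $\mu$ bounds the negative curvature, and $\mu=\beta$ is always valid. An *instance* is such a family of losses together with an initial point $w_0$. It is *convex* if $\mu=0$. Full-batch SAM is the case $\sigma=0$.

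We use two standard facts (Nesterov, 2018). A nonnegative $L$-smooth function satisfies $\|\nabla F\|^2\le 2LF$. A convex $L$-smooth function satisfies
$$F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge\tfrac1{2L}\|\nabla F(y)-\nabla F(x)\|^2. \tag{2}$$

## 3. Related Work

Kim et al. (2023) and Compagnoni et al. (2023) studied attraction to saddle points in continuous-time models. On convex quadratics, Bartlett et al. (2023) showed that SAM approaches a two-cycle. Its gradient norm, of order $\eta\beta^2\rho$, also underlies the edge of stability of Long and Bartlett (2024). Wen et al. (2023) described the drift of SAM along a manifold of minimizers.

Andriushchenko and Flammarion (2022) proved convergence for the unnormalized variant, and Dai et al. (2023) treated normalized SAM on strongly convex losses. Khanh et al. (2024) proved convergence without a rate for convex losses that have a bounded level set, and left mini-batches and momentum to future work. The bounds of Oikonomou and Loizou (2025) for normalized SAM need a radius that shrinks with the target accuracy. Adly and Le (2026) and Oikonomou and Loizou (2026) remove the $\beta\rho$ floor by changing the perturbation. We keep the algorithm unchanged.

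Our momentum lower bound uses smooth convex interpolation (Taylor et al., 2017). It borrows the idea of prescribing a trigonometric cycle from work on the heavy-ball method (Goujaud et al., 2023; see also Fotopoulos et al., 2026, and Hernanz, 2026). For SAM, the iterates and the perturbed weights must be interpolated by a single function. This permits much slower cycles than a gradient field can sustain.

**Comparison to Si and Yun (2023).** This is the closest work. For full-batch SAM on smooth convex losses, they obtain gradient norm $O(T^{-1/4})$. They leave convergence of the loss open and suspect that a counterexample exists. We prove convergence, and we improve the best-iterate gradient rate to the tight $T^{-1/3}$. Their stochastic and nonconvex bounds on the squared gradient contain an additive term of order $\beta^2\rho^2$, which they show is unavoidable in general. We identify what replaces this term once the negative curvature of the sample losses is tracked.

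## 4. Main Results

We begin with a global upper bound for nonconvex losses (Section 4.1) and then prove convergence for convex losses (Section 4.2). Next, we construct two instabilities that involve no saddle point (Section 4.3). Together, these results determine the roles of momentum and batch size (Section 4.4).

### 4.1 Global Behavior of SAM Dynamics

Treating the perturbation as a gradient error of size $\beta\rho$ cannot give accuracy below $\beta\rho$. Our starting point is that, apart from a part of size $\mu\rho$, this error can be large only when it has a substantial component along the mini-batch gradient.

**Lemma 1 (SAM direction).** *Fix $w$, let $g=\nabla\ell(w)$, and let $h$ be the random direction that (1) computes at $w$. There is a number $S=S(w)\in[0,2\beta\rho]$ such that:*

*(a) if $g\ne0$, then $\displaystyle\langle g,\mathbb Eh\rangle\ge\|g\|^2-\mu\rho\|g\|+\tfrac12\|g\|S-\frac{4\beta\rho\nu^2}{\|g\|}$;*

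*(b) $\mathbb E\|h\|^2\le3\big(\|g\|^2+\nu^2+\mu^2\rho^2+2\beta\rho S\big)$;*

*(c) if $\mu=0$, then $\langle w-w',\mathbb Eh\rangle\ge\ell(w)-\ell(w')-\rho S$ for every $w'$.*

*Proof.* See Appendix A.

For $\mu=\sigma=0$, dropping $S$ from (a) gives the alignment inequality used in earlier convex analyses. We keep $S$, because its gain in (a) pays for its cost in (b) and (c).

**Theorem 1 (Stationarity below $\beta\rho$).** *Let $\ell(w_0)-\ell^*\le\Delta$ and $0<\varepsilon\le\beta\rho$. Suppose that*
$$\mu\rho\le\frac\varepsilon4,\qquad \kappa\le\frac{\varepsilon}{36\beta^2\rho},\qquad B\ge\frac{16\beta\rho\sigma^2}{\varepsilon^3}.$$
*Then the first time $t$ with $\|\nabla\ell(w_t)\|\le\varepsilon$ has expectation at most $4\Delta/(\alpha\varepsilon^2)$.*

*Proof.* See Appendix A.

### 4.2 SAM Converges on Convex Losses

A small gradient implies a small loss only if the iterate stays near a minimizer $w^*$. Unlike gradient descent, SAM can move away from $w^*$, as the term $-\rho S$ in Lemma 1(c) allows. By Lemma 1(a), however, such motion forces the loss gap to shrink by a proportional factor. This suggests adding the *logarithm* of the gap to the squared distance, and the resulting function is a Lyapunov function.

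**Theorem 2 (Convex convergence rate).** *Consider a convex instance with a minimizer $w^*$ and $\|w_0-w^*\|\le R$, where $R\ge\rho$. Let $0<\varepsilon\le\beta\rho^2$ and $p\in(0,1)$, and put*
$$\bar R=\frac{2R}{\sqrt p}+\frac{64\rho}{p}\log\Big(1+\frac{\beta R^2}{\varepsilon}\Big).$$
*Suppose that*
$$\kappa\le\frac{\varepsilon}{400\beta^2\rho\bar R},\qquad B\ge\frac{32\beta\rho^2\bar R^2\sigma^2}{\varepsilon^3},\qquad \alpha T\ge\frac{\bar R^2}{\varepsilon}.$$
*Then $\min_{t\le T}\ell(w_t)-\ell^*\le\varepsilon$ with probability at least $1-p$.*

*Proof.* See Appendix A.

The condition $R\ge\rho$ does not restrict the radius, since $R$ can be increased. Full-batch SAM is deterministic, so the conclusion with $p=1/2$ holds with certainty and gives error $O(T^{-1/2}\log^{3/2}T)$. With a decaying learning rate, the loss of the last iterate converges, even when no minimizer exists.

**Theorem 3 (Last-iterate convergence).** *Let $\ell$ be convex, $\beta$-smooth and bounded below. Run full-batch SAM with $\gamma=0$, any constant $\rho>0$, and learning rates $\eta_t>0$ satisfying $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\ell(w_t)\to\ell^*$.*

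*Proof.* See Appendix A.

Theorems 2 and 3 resolve the question of Si and Yun.

### 4.3 Convergence Instability without Saddle Points

The conditions on $\kappa$ and $B$ are not artifacts of the proofs. Both of the following examples are convex valleys with a gently sloping floor. The iterate always has a nonzero gradient, but the perturbed weight lands on a wall whose gradient has no component along the valley. SAM therefore never advances.

In this subsection, $c$ and $C$ are positive universal constants, $R\ge\rho$, and $0<\varepsilon\le c\beta\rho^2$. We say that SAM is *stalled at time $t$* if
$$\ell(w_t)-\ell^*>\varepsilon\qquad\text{and}\qquad\|\nabla\ell(w_t)\|>\varepsilon/R.$$

**Theorem 4 (Instability from learning rate and momentum).** *Let $\eta>0$ and $\gamma\in[0,1)$ satisfy*
$$\frac{\eta}{(1-\gamma)^2}\ge\frac{C\varepsilon}{\beta^2\rho R}.$$
*There is a convex $\beta$-smooth loss on $\mathbb R^6$, with a minimizer within distance $R$ of $w_0$, on which full-batch SAM is stalled at every time.*

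*Proof.* See Appendix A.

The square on $1-\gamma$ has a mechanical explanation. A gradient field does no net work around a closed curve, whereas the SAM field can. This work offsets the friction $1-\gamma$. It sustains orbits with period of order $1/(1-\gamma)$ and amplitude of order $\eta\beta\rho/(1-\gamma)^2$. The theorem needs no special initial momentum: the run starts from rest, as in (1).

**Theorem 5 (Instability from batch size).** *Suppose that*
$$B\le\frac{c\beta\rho^2R^2\sigma^2}{\varepsilon^3}.$$
*For every $T$ there is a convex instance, with a minimizer within distance $R$ of $w_0$, on which SAM is stalled at all times $t\le T$ with probability at least $0.99$. The same instance works for all $\eta$ and $\gamma$. It also works for any update rule that leaves a coordinate unchanged as long as all directions $h_t$ have vanished in that coordinate.*

*Proof.* See Appendix A.

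Such rules are called zero-respecting (Carmon et al., 2020). They include Adam and Nesterov momentum with arbitrary schedules.

### 4.4 Sharp Roles of Momentum and Batch Size

Fix $\rho$. We say that $(\eta,\gamma,B,T)$ *solves* a class of instances if, on every instance in the class and in any dimension, some iterate $w_t$ with $t\le T$ meets the target with probability at least $1/2$.

**Table 1.** Conditions for SAM to reach accuracy $\varepsilon$.

| | Target $\lVert\nabla\ell\rVert\le\varepsilon$ | Target $\ell-\ell^*\le\varepsilon$ |
|---|---|---|
| Class | $\ell(w_0)-\ell^*\le\Delta$ | $\mu=0$, $\lVert w_0-w^*\rVert\le R$ |
| Range | $\varepsilon\le c\beta\rho$, $\Delta\ge\beta\rho^2$ | $\varepsilon\le c\beta\rho^2$, $R\ge\rho$ |
| Negative curvature | $\mu\rho\lesssim\varepsilon$ | none |
| Oscillation | $\frac{\eta}{(1-\gamma)^2}\lesssim\frac{\varepsilon}{\beta^2\rho}$ | $\frac{\eta}{(1-\gamma)^2}\lesssim\frac{\varepsilon}{\beta^2\rho R}$ |
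| Noise | $B\gtrsim\frac{\beta\rho\sigma^2}{\varepsilon^3}$ | $B\gtrsim\frac{\beta\rho^2R^2\sigma^2}{\varepsilon^3}$ |
| Training time | $\frac{\eta T}{1-\gamma}\gtrsim\frac{\Delta}{\varepsilon^2}$ | $\frac{\eta T}{1-\gamma}\gtrsim\frac{R^2}{\varepsilon}$ |

**Corollary 1 (Necessary and sufficient conditions).** *In each column of Table 1, the conditions are individually necessary and jointly sufficient for solving the class, up to universal constants. For sufficiency in the right column, $R$ is replaced by $R+\rho\log(1+\beta R^2/\varepsilon)$. Hence, with the best learning rate and with the curvature and noise conditions met, the required numbers of iterations are, respectively,*
$$T=\Theta\Big(\frac{\beta^2\rho\Delta}{(1-\gamma)\varepsilon^3}\Big)\qquad\text{and}\qquad T=\tilde\Theta\Big(\frac{\beta^2\rho R^3}{(1-\gamma)\varepsilon^2}\Big).$$

*Proof.* See Appendix A.

At a fixed small learning rate, raising $\gamma$ shortens the required training time. This agrees with the experiments of Kim et al. (2023). However, raising $\eta$ gives the same speedup at a smaller cost in stability. Once $\eta$ is tuned, momentum multiplies the worst-case iteration count by $1/(1-\gamma)$.

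Gradient noise may help SAM leave a particular saddle, but it also creates a floor that no learning-rate decay removes. On noisy convex problems, SAM with a fixed radius needs $BT=\tilde\Theta(\varepsilon^{-5})$ samples, whereas SGD needs $O(\varepsilon^{-2})$.

## 5. Limitations and Future Work

Our bounds concern the training loss in the worst case, and the rates are for the best iterate. They say nothing about generalization, for which some of the bias of SAM may be useful. Theorem 1 improves on the order $\beta\rho$ only when $\mu\ll\beta$, and it does not guarantee escape from saddle points.

The example in Theorem 4 depends on the hyperparameters, and we do not claim that its orbit is attracting. The iteration lower bounds assume constant $\eta$ and $\gamma$. Whether schedules can do better remains open, as does the need for the logarithm in Theorem 2.

## 6. Conclusion

Negative curvature, oscillation, and gradient noise each impose a floor on SAM, and together they account for its worst-case distance from stationarity. On convex losses the first floor is absent, and the other two can be made arbitrarily small without shrinking the radius. The resulting conditions on learning rate, momentum, and batch size are sharp up to constants and logarithms.

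## Appendix A. Proofs

In the proofs of Theorems 1–3, we subtract a constant so that $\ell^*=0$.

### Proof of Lemma 1

Let $\hat\ell$ be the mini-batch loss, $\hat g=\nabla\hat\ell(w)$, and $u=\hat g/\|\hat g\|$, with $u=0$ if $\hat g=0$. Define
$$v=h-\hat g+\mu\rho u,\qquad S=\mathbb E\langle u,v\rangle.$$
The vector $v$ is the difference of the gradients, at $w+\rho u$ and at $w$, of the convex $2\beta$-smooth function $\hat\ell+\frac\mu2\|\cdot\|^2$. Adding (2) to its version with $x$ and $y$ exchanged gives $\|v\|^2\le2\beta\rho\langle u,v\rangle$. Hence $0\le S\le2\beta\rho$ and $\mathbb E\|v\|^2\le2\beta\rho S$. Since $h=\hat g+v-\mu\rho u$ and $\mathbb E\|\hat g\|^2\le\|g\|^2+\nu^2$, part (b) follows.

For (a), the identity $\hat g=\|\hat g\|u$ gives $\big\|\,\|g\|u-g\,\big\|\le2\|\hat g-g\|$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E\langle g,v\rangle\ge\|g\|S-2\nu\sqrt{2\beta\rho S}\ge\tfrac12\|g\|S-\frac{4\beta\rho\nu^2}{\|g\|}.$$
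Adding $\mathbb E\langle g,\hat g-\mu\rho u\rangle\ge\|g\|^2-\mu\rho\|g\|$ proves (a).

For (c), let $w^p=w+\rho u$. Convexity at $w^p$ and then at $w$ gives
$$\langle h,w-w'\rangle\ge\hat\ell(w^p)-\hat\ell(w')-\rho\langle h,u\rangle\ge\hat\ell(w)-\hat\ell(w')-\rho\langle h-\hat g,u\rangle.$$
Taking expectations proves (c). ∎

### Proof of Theorem 1

The next lemma handles momentum in both upper bounds. Its auxiliary sequence is standard (Ghadimi et al., 2015).

**Lemma 2.** *Let $V\ge0$ be $L$-smooth, let $\Omega$ be a Borel set, and let $b>0$. Suppose that every $w\in\Omega$ satisfies*
$$D(w):=\langle\nabla V(w),\mathbb Eh\rangle\ge\max\{b,\ 3L\kappa\,\mathbb E\|h\|^2\}.$$
*Let $\tau$ be the smaller of $T$ and the first time that $w_t\notin\Omega$. Then $\mathbb E[V(w_\tau)+\alpha b\tau]\le2V(w_0)$.*

*Proof.* Put $z_t=w_t-\alpha\gamma m_{t-1}$. Then $z_0=w_0$ and $z_{t+1}=z_t-\alpha h_t$. Smoothness gives
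$$V(z_{t+1})\le V(z_t)-\alpha\langle\nabla V(w_t),h_t\rangle+L\alpha^2\big(\gamma\|m_{t-1}\|\|h_t\|+\tfrac12\|h_t\|^2\big).$$
Let $N=\sum_{t<\tau}\|h_t\|^2$. On every sample path,
$$\sum_{t<\tau}\gamma\|m_{t-1}\|\|h_t\|\le\sum_{s<t<\tau}\gamma^{t-s}\,\frac{\|h_s\|^2+\|h_t\|^2}{2}\le\frac{\gamma N}{1-\gamma}.$$
Therefore
$$V(z_\tau)\le V(w_0)-\alpha\sum_{t<\tau}\langle\nabla V(w_t),h_t\rangle+L\alpha\kappa N.$$
Cauchy–Schwarz gives $\|w_\tau-z_\tau\|^2\le\alpha\kappa N$. Smoothness and $\|\nabla V\|^2\le2LV$ give $V(w_\tau)\le2V(z_\tau)+L\|w_\tau-z_\tau\|^2$. Combining these bounds,
$$V(w_\tau)\le2V(w_0)-\alpha\sum_{t<\tau}\Big(2\langle\nabla V(w_t),h_t\rangle-3L\kappa\|h_t\|^2\Big).$$
All terms are integrable, by Lemma 1(b) and induction on $t$. The event $\{t<\tau\}$ depends only on batches drawn before step $t$. On that event, the summand has conditional expectation at least $D(w_t)\ge b$. ∎

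Apply Lemma 2 with $V=\ell$, $L=\beta$ and $\Omega=\{w:\|\nabla\ell(w)\|>\varepsilon\}$. On $\Omega$, each negative term in Lemma 1(a) has size at most $\|g\|^2/4$. Thus
$$D\ge\tfrac12\|g\|(\|g\|+S)\ge\varepsilon^2/2.$$
Both $\nu^2$ and $\mu^2\rho^2$ are at most $\varepsilon^2/16$, so Lemma 1(b) yields
$$\mathbb E\|h\|^2\le4\|g\|^2+6\beta\rho S\le\frac{12\beta\rho}{\varepsilon}D.$$
The bound on $\kappa$ now gives $3\beta\kappa\,\mathbb E\|h\|^2\le D$. Hence $\mathbb E\tau\le4\Delta/(\alpha\varepsilon^2)$. Letting $T\to\infty$ completes the proof. ∎

### Proof of Theorem 2

Define
$$V(w)=\tfrac12\|w-w^*\|^2+8\rho\bar R\log\Big(1+\frac{\ell(w)}{\varepsilon}\Big),\qquad\Omega=\{w:\ell(w)>\varepsilon,\ \|w-w^*\|\le\bar R\}.$$

*Smoothness.* The map $g/(\varepsilon+\ell)$ is locally Lipschitz. Almost everywhere, its Jacobian is
$$\frac{\nabla^2\ell}{\varepsilon+\ell}-\frac{gg^\top}{(\varepsilon+\ell)^2}.$$
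Since $\|g\|^2\le2\beta\ell$, this is a difference of two positive semidefinite matrices, each of norm at most $\beta/\varepsilon$. As $\varepsilon\le\beta\rho\bar R$, the function $V$ is $L$-smooth with $L=9\beta\rho\bar R/\varepsilon$.

*Drift.* We have $\nabla V=w-w^*+\lambda g$, where $\lambda=8\rho\bar R/(\varepsilon+\ell)$. On $\Omega$, convexity gives $\|g\|\ge\ell/\bar R$. Consequently,
$$\lambda\|g\|\ge4\rho,\qquad\frac{4\lambda\beta\rho\nu^2}{\|g\|}\le\frac{16\beta\rho^2\bar R^2\nu^2}{\varepsilon^2}\le\frac\varepsilon2.$$
Parts (a) and (c) of Lemma 1 then give
$$D\ge(\ell-\rho S)+2\rho S-\frac\varepsilon2\ge\frac\ell2+\rho S\ge\frac\varepsilon2.$$
The batch-size condition and $\varepsilon\le\beta\rho^2\le\beta\bar R^2$ imply $\nu^2\le\beta\varepsilon/32$. By Lemma 1(b),
$$\mathbb E\|h\|^2\le7\beta\ell+6\beta\rho S\le14\beta D.$$
Since $3L\kappa\cdot14\beta\le378/400$, Lemma 2 applies with $b=\varepsilon/2$. Writing $\Lambda=\log(1+\beta R^2/\varepsilon)$ and using $\ell(w_0)\le\beta R^2/2$, we obtain
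$$\mathbb E\big[V(w_\tau)+\tfrac12\alpha\varepsilon\tau\big]\le R^2+16\rho\bar R\Lambda.$$

*Failure probability.* Suppose that $\ell(w_t)>\varepsilon$ for all $t\le T$. Then either $\tau=T$ or $\|w_\tau-w^*\|>\bar R$. In both cases, $V(w_\tau)+\frac12\alpha\varepsilon\tau\ge\bar R^2/2$. By Markov's inequality, this event has probability at most
$$\frac{2R^2}{\bar R^2}+\frac{32\rho\Lambda}{\bar R}\le p.\qquad∎$$

### Proof of Theorem 3

Write $g_t=\nabla\ell(w_t)$. Lemma 1(a) gives $\langle g_t,h_t\rangle\ge\|g_t\|^2$, and smoothness gives $\|h_t\|^2\le2\|g_t\|^2+2\beta^2\rho^2$. Once $\eta_t\le1/(2\beta)$,
$$\ell(w_{t+1})\le\ell(w_t)-\tfrac12\eta_t\|g_t\|^2+\beta^3\rho^2\eta_t^2.$$
It follows that $\ell(w_t)$ converges, that $\sum\eta_t\|g_t\|^2<\infty$, and that $\sum\eta_t^2\|h_t\|^2<\infty$.

Suppose the limit exceeds $\ell^*$. Then there are $w'$ and $a>0$ with $\ell(w_t)-\ell(w')\ge a$ for all large $t$. For these $t$, Lemma 1(c) gives
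$$\|w_{t+1}-w'\|^2\le\|w_t-w'\|^2+4\beta\rho^2\eta_t+\eta_t^2\|h_t\|^2.$$
Thus $\|w_t-w'\|^2\le K\Gamma_t$ for some $K$, where $\Gamma_t=1+\sum_{s<t}\eta_s$. By convexity, $\|g_t\|^2\ge a^2/(K\Gamma_t)$ for large $t$. But $\sum\eta_t/\Gamma_t\ge\sum\log(\Gamma_{t+1}/\Gamma_t)=\infty$, which contradicts $\sum\eta_t\|g_t\|^2<\infty$. ∎

### Proof of Theorem 4

We first design a trajectory and then fit a loss to it. For a finite convex function $M$, its *Moreau envelope* is
$$\ell(w)=\min_v\Big\{M(v)+\frac\beta2\|w-v\|^2\Big\}.$$
It is convex and $\beta$-smooth, and it has the same minimizers and minimum value as $M$. Moreover,
$$\nabla\ell(w)=g\iff g\in\partial M(w-g/\beta), \tag{3}$$
in which case the minimum is attained at $v=w-g/\beta$.

**Lemma 3 (Interpolation; Taylor et al., 2017).** *Let $(x_i,g_i,f_i)_{i\in I}$ be a family with bounded $g_i$ such that, for all $i,j$,*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac1{2\beta}\|g_i-g_j\|^2. \tag{4}$$
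*Then some convex $\beta$-smooth $\ell$ has $\ell(x_i)=f_i$ and $\nabla\ell(x_i)=g_i$ for all $i$.*

*Proof.* We include the argument because our family is infinite. Put
$$M(v)=\sup_j\big\{f_j+\langle g_j,v-x_j\rangle+\|g_j\|^2/(2\beta)\big\}.$$
Inequality (4) says that at $v=x_i-g_i/\beta$, the supremum is attained by $j=i$. So $M$ is finite, being a supremum of affine functions with bounded slopes that is finite at one point. By (3), its Moreau envelope has the required values and gradients. ∎

Call a sequence of triples $(A_t,Q_t,F_t)$ *$c_1$-consistent* if, for all $s,t\ge0$,
$$F_t-F_s-\langle Q_s,A_t-A_s\rangle\ge c_1\|Q_t-Q_s\|^2. \tag{5}$$
We call the left side the *remainder*. In the next lemma, $X_t$ and $Y_t$ will become the rescaled iterate and perturbed weight, and $P_t$ and $H_t$ their rescaled gradients.

**Lemma 4 (Orbit from rest).** *There are universal constants $\theta_0,c_1\in(0,1/2]$ with the following property. Let $\omega\in(0,1]$ and $\gamma\in[0,1)$, and suppose that*
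$$\theta=\pi,\qquad\text{or}\qquad0<\theta\le\theta_0\ \text{ and }\ 1-\gamma\le\theta_0\theta. \tag{6}$$
*Then there are $X_t,P_t,H_t\in\mathbb R^5$ and $U_t,W_t\in\mathbb R$ such that, with $X_{-1}=X_0$ and $Y_t=P_t+\omega X_t$, the following hold for all $s,t\ge0$:*

*(i) $X_{t+1}=X_t+\gamma(X_t-X_{t-1})-\theta^2H_t$;*

*(ii) $(X_t,P_t,U_t)$ and $(Y_t,H_t,W_t)$ are $c_1$-consistent;*

*(iii) $\|P_t\|\le\frac12$ and $\langle P_t,X_t\rangle\ge0$, and each of $\|X_0\|$, $\|H_t\|$, $|U_t|$, $\langle P_s,Y_t\rangle$, $\langle H_s,X_t\rangle$ is at most $1$;*

*(iv) $W_t\ge c_1$ and $\langle H_t,Y_t\rangle-W_t\ge c_1$.*

*Proof.* All implied constants are universal.

**Step 1: a cycle with two frequencies.** Identify $\mathbb R^4$ with $\mathbb C^2$. For $z_1,z_2\in\mathbb C$, let $[z_1,z_2]$ denote the curve $\phi\mapsto(z_1e^{i\phi},z_2e^{2i\phi})$. Take $A=[A_1,A_2]$ and $Q=[Q_1,Q_2]$, and put $k_j=Q_j\overline{A_j}$. Then
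$$\langle Q(\phi),A(\phi)-A(\phi+\psi)\rangle=\sum_{j=1}^2\big(\operatorname{Re}k_j\,(1-\cos j\psi)-\operatorname{Im}k_j\,\sin j\psi\big). \tag{7}$$
Suppose that
$$\operatorname{Im}k_1+2\operatorname{Im}k_2=0,\qquad\operatorname{Re}k_2\ge0,\qquad\operatorname{Re}k_1-|\operatorname{Im}k_1|\ge\tfrac15. \tag{8}$$
The first condition gives $\langle Q,A'\rangle=0$. It also makes the sine terms in (7) add up to $-\operatorname{Im}k_1\sin\psi\,(1-\cos\psi)$, so (7) is at least $(1-\cos\psi)/5$. Since $\|Q(\phi+\psi)-Q(\phi)\|^2\le8\|Q(0)\|^2(1-\cos\psi)$, we obtain
$$\langle Q(\phi),A(\phi)-A(\phi')\rangle\ge\frac{\|Q(\phi')-Q(\phi)\|^2}{40\|Q(0)\|^2}. \tag{9}$$

Now define
$$a_j=\frac{(1+\gamma)(1-\cos j\theta)}{\theta^2},\qquad b_j=\frac{(1-\gamma)\sin j\theta}{\theta^2},\qquad q=\frac{b_1+2b_2}{2(a_2-a_1)},$$
and
$$X^\circ=[1,1],\quad H^\circ=[a_1-ib_1,\ a_2-ib_2],\quad Y^\circ=(1+\omega)[1+2iq,\ 1-iq],\quad P^\circ=Y^\circ-\omega X^\circ.$$
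Substitution shows that
$$\theta^2H^\circ(\phi)=-X^\circ(\phi+\theta)+(1+\gamma)X^\circ(\phi)-\gamma X^\circ(\phi-\theta). \tag{10}$$

We check (8) for the two pairs $(A,Q)=(X^\circ,P^\circ)$ and $(Y^\circ,H^\circ)$. For the first, $k_1=1+2i(1+\omega)q$ and $k_2=1-i(1+\omega)q$. For the second,
$$k_1=(1+\omega)(a_1-ib_1)(1-2iq),\qquad k_2=(1+\omega)(a_2-ib_2)(1+iq),$$
so that $\operatorname{Im}k_1+2\operatorname{Im}k_2=(1+\omega)\big(2q(a_2-a_1)-b_1-2b_2\big)=0$. Thus the equality in (8) holds for both pairs.

If $\theta=\pi$, then $b_1=b_2=q=a_2=0$ and $a_1\ge2/\pi^2>1/5$. In the other case of (6), $a_j=j^2+O(\theta_0^2)$ and $b_j,q=O(\theta_0)$. Fixing $\theta_0$ small enough gives the inequalities in (8). In both cases the four curves are universally bounded, and $\langle H^\circ,Y^\circ\rangle=\operatorname{Re}(k_1+k_2)\ge1/5$ is constant in $\phi$.

**Step 2: switching the cycle on.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,8]$ and $1$ on $[9,\infty)$. Put $\tilde X=\chi X^\circ$, $\tilde P=\chi P^\circ$ and $\tilde Y=\chi Y^\circ$. Define $\tilde H$ from $\tilde X$ by (10), that is,
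$$\tilde H(\phi)=-\frac{\tilde X(\phi+\theta)-2\tilde X(\phi)+\tilde X(\phi-\theta)}{\theta^2}-\frac{1-\gamma}{\theta}\cdot\frac{\tilde X(\phi)-\tilde X(\phi-\theta)}{\theta}.$$
The first three derivatives of $\tilde X$ are bounded, and $(1-\gamma)/\theta\le1$. So all four curves are bounded and Lipschitz with universal constants. They vanish for $\phi\le4$ and agree with the curves of Step 1 for $\phi\ge13$. Set
$$\tilde U(\phi)=\int_{13}^\phi\langle\tilde P,\tilde X'\rangle,\qquad\tilde W(\phi)=\tfrac12\langle H^\circ,Y^\circ\rangle+\int_{13}^\phi\langle\tilde H,\tilde Y'\rangle.$$
Both functions are constant on $(-\infty,4]$ and on $[13,\infty)$, so they are bounded.

Let $(A,Q,F)$ be either $(\tilde X,\tilde P,\tilde U)$ or $(\tilde Y,\tilde H,\tilde W)$. Its remainder between $\phi$ and $\phi'$ is bounded, and it equals
$$E(\phi,\phi')=\int_\phi^{\phi'}\langle Q(x)-Q(\phi),A'(x)\rangle\,dx.$$
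Hence, for a universal $K$,
$$|E(\phi,\phi')|+\|Q(\phi')-Q(\phi)\|^2\le K\min\{1,|\phi'-\phi|^2\}. \tag{11}$$
If $\phi,\phi'\le4$, the left side vanishes. If $\phi,\phi'\ge13$, then (9) gives consistency with a universal constant. Call every other pair *mixed*. We use a fifth coordinate to absorb the error (11) on mixed pairs.

**Step 3: a monotone coordinate.** Let $c_0=10^{-3}$ and $x^+=\max\{x,0\}$. Define $\zeta_{-1}=\zeta_0=1/4$ and
$$\zeta_{t+1}=\zeta_t+\gamma(\zeta_t-\zeta_{t-1})-\theta^2c_0\zeta_t^+.$$
Then
$$\zeta_t-\zeta_{t+1}=c_0\theta^2\sum_{j=0}^t\gamma^j\zeta_{t-j}^+\ge0.$$
In particular, $\zeta_t\ge\frac14\big(1-c_0\theta^2t(t+1)/2\big)\ge\frac18$ whenever $\theta t\le21$.

If $\theta(t+1)\ge1$, then $\sum_{j\le t}\gamma^j\ge1/(2\theta)$. This is clear for $\theta=\pi$. Otherwise, it follows from $\gamma^j\ge1-j(1-\gamma)\ge1/2$ for $j<1/\theta$. Therefore $\zeta_t-\zeta_{t+1}\ge c_0\theta/16$ whenever $1\le\theta(t+1)\le21$.

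So the piecewise linear interpolation of $\zeta$, as a function of $\phi=\theta t$, is nonincreasing. On $[1,17]$, it is positive and has slope at most $-c_0/16$. The interval between a mixed pair $\phi,\phi'$ meets $[1,17]$ in length at least $\min\{1,|\phi-\phi'|\}$. Hence, if $(\theta s,\theta t)$ is mixed,
$$|\zeta_t^+-\zeta_s^+|\ge\frac{c_0}{16}\min\{1,\theta|t-s|\}. \tag{12}$$

**Step 4: combining the parts.** For a small universal $\lambda>0$, and with all curves evaluated at $\theta t$, put
$$X_t=(\zeta_t,\lambda\tilde X),\qquad P_t=(\zeta_t^+,\lambda\tilde P),\qquad H_t=(c_0\zeta_t^+,\lambda\tilde H),$$
$$U_t=\tfrac12(\zeta_t^+)^2+\lambda^2\tilde U,\qquad W_t=\tfrac12c_0(1+\omega)(\zeta_t^+)^2+\lambda^2\tilde W.$$
Then $Y_t=(\zeta_t^++\omega\zeta_t,\lambda\tilde Y)$, and (i) holds by construction.

For (ii), the $\zeta$-parts of the two triples are points, derivatives and values of the convex functions $\frac12(x^+)^2$ and $\frac{c_0}{2(1+\omega)}(x^+)^2$. By (2), each full remainder is therefore at least
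$$\tfrac{c_0}2(\zeta_t^+-\zeta_s^+)^2+\lambda^2E(\theta s,\theta t).$$
For pairs that are not mixed, Step 2 now gives (5). For mixed pairs, choose $\lambda^2K\le\frac{c_0}4(c_0/16)^2$. By (11) and (12), the remainder is then at least
$$\tfrac{c_0}4(\zeta_t^+-\zeta_s^+)^2+\lambda^2\|Q(\theta t)-Q(\theta s)\|^2,$$
which again gives (5).

For (iii), we have $\langle P_t,X_t\rangle=(\zeta_t^+)^2+2\lambda^2\chi^2\ge0$. The other bounds hold for small $\lambda$, because $\zeta_t\le1/4$ and the curves are bounded.

For (iv), if $\theta t\ge13$, both quantities equal $\frac12\langle H_t,Y_t\rangle\ge\lambda^2/10$. If $\theta t<13$, both are at least $c_0/128-O(\lambda^2)$. Fixing $\lambda$ and then $c_1$ small enough completes the proof. ∎

We now prove Theorem 4.

*Large learning rates.* If $\eta>4/\beta$, take $\ell=\frac\beta2\|w\|^2$ and $\|w_0\|=R$. Then (1) gives $\|w_{t+1}\|\ge2\|w_t\|-\|w_{t-1}\|$. By induction $\|w_t\|$ is nondecreasing, so SAM is always stalled. From now on, assume $\eta\le4/\beta$.

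*Scales.* Put $c_2=c_1/100$ and
$$G=c_2\beta\rho,\qquad\delta=\frac{16\varepsilon}{R},\qquad r_0=\frac{\pi^2\delta}{c_1\theta_0^2\beta},\qquad\theta_1=\sqrt{\frac{\eta G}{r_0}}.$$
Since $\varepsilon\le c\beta\rho^2$ and $R\ge\rho$, a small enough $c$ ensures that
$$r_0\le c_2\rho,\qquad\delta\le G,\qquad\frac{\delta^2}{2\beta}\le\varepsilon,\qquad35\varepsilon\le\tfrac12c_1G\rho.$$
Let $\theta=\theta_1$ if $\theta_1\le\theta_0$, and $\theta=\pi$ otherwise. We have
$$\frac{(1-\gamma)^2}{\theta_1^2}=\frac{r_0}{\kappa G}=O\Big(\frac{\varepsilon}{\kappa\beta^2\rho R}\Big),$$
so (6) holds when $C$ is large enough.

Put $r=\eta G/\theta^2$. Either $r=r_0$, or $r=\eta G/\pi^2=r_0\theta_1^2/\pi^2$ with $\theta_1>\theta_0$. In both cases,
$$\frac{\delta}{c_1\beta}\le r\le c_2\rho.$$

*The data.* Apply Lemma 4 with $\omega=r/\rho$, and let $e_t=\sqrt{1-\|P_t\|^2}\in[\sqrt3/2,1]$. We prescribe the following on $\mathbb R\times\mathbb R^5$.

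| Point | Gradient | Value |
|---|---|---|
| $w_t=(0,\ rX_t)$ | $\delta(e_t,\ P_t)$ | $2\varepsilon+\delta rU_t$ |
| $w_t^p=(\rho e_t,\ \rho Y_t)$ | $(0,\ GH_t)$ | $G\rho W_t$ |
| $w^*=(-R/2,\ 0)$ | $0$ | $0$ |

Since $\delta r\le\varepsilon/2$, the values in the first row lie in $[1.5\varepsilon,2.5\varepsilon]$. We verify (4) for each type of ordered pair $(x_i,x_j)$.

- For $(w_t,w_s)$, the left side is at least $c_1\delta r\|P_t-P_s\|^2$. Since $|e_t-e_s|\le\|P_t-P_s\|$, the right side is at most $\delta^2\|P_t-P_s\|^2/\beta$. The lower bound on $r$ gives (4).
- For $(w_t^p,w_s^p)$, the left side is at least $c_1G\rho\|H_t-H_s\|^2$, and $c_1G\rho\ge G^2/(2\beta)$.
- For $(w_t,w^*)$ and $(w^*,w_t)$, the right side is $\delta^2/(2\beta)\le\varepsilon$. The left sides are at least $1.5\varepsilon$ and $-2.5\varepsilon+\delta e_tR/2\ge\varepsilon$, respectively.

For the four remaining types, the right side is at most $2G^2/\beta\le c_1G\rho/2$. By (iii) and (iv), each left side is at least this large:

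- For $(w_t^p,w^*)$, it equals $G\rho W_t\ge c_1G\rho$.
- For $(w^*,w_t^p)$, it equals $G\rho(\langle H_t,Y_t\rangle-W_t)\ge c_1G\rho$.
- For $(w_s,w_t^p)$, it is at least $G\rho(\langle H_t,Y_t\rangle-W_t)-Gr\langle H_t,X_s\rangle\ge(c_1-c_2)G\rho$.
- For $(w_t^p,w_s)$, it is at least $G\rho W_t-2.5\varepsilon-\delta\rho(e_se_t+\langle P_s,Y_t\rangle)\ge c_1G\rho-35\varepsilon$.

Lemma 3 gives a convex $\beta$-smooth loss with these data. It is minimized at $w^*$, with $\ell^*=0$ and $\|w_0-w^*\|\le R$.

*The trajectory.* The gradient at $w_t$ has norm exactly $\delta$, so its perturbed weight is $(\rho e_t,\ rX_t+\rho P_t)=w_t^p$. Since $\eta G=r\theta^2$, property (i) is precisely the update (1), started from rest. Thus $(w_t)$ is the SAM trajectory. For all $t$, it satisfies $\ell(w_t)\ge1.5\varepsilon$ and $\|\nabla\ell(w_t)\|=16\varepsilon/R$. ∎

### Proof of Theorem 5

Take $c\le1/704$. Write $w=(z,x)\in\mathbb R\times\mathbb R^k$, and put $\delta=2\varepsilon/R$ and $G=2\sqrt{\beta\varepsilon}\ge\delta$. Let $\ell$ be the Moreau envelope of
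$$M(z,x)=\max\{2\varepsilon+\delta z,\ G\|x\|\}.$$
Then $\ell^*=0$ is attained at $(-R,0)$. Start at $w_0=0$, and use the sample losses $\ell(w)+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\sigma^2I_k/k)$. This is a convex instance.

By (3), every gradient of $\ell$ has the form $(\lambda\delta,(1-\lambda)Gn)$ with $\lambda\in[0,1]$ and $\|n\|\le1$. By symmetry and convexity, its $x$-part is $q\hat x$ with $q\ge0$, where $\hat x=x/\|x\|$. At $x=0$, we have $q=0$ and let $\hat x$ be any fixed unit vector.

*Every point with $z=0$ is stalled.* The affine piece of $M$ gives $\ell(0,x)\ge2\varepsilon-\delta^2/(2\beta)>\varepsilon$. At the point $w-\nabla\ell(w)/\beta$, we have $M\ge2\varepsilon-\delta^2/\beta>0$. If $\lambda<1$, the second piece of $M$ is active there and hence positive, so $\|n\|=1$. Therefore
$$\|\nabla\ell(0,x)\|^2=\lambda^2\delta^2+(1-\lambda)^2G^2\ge\delta^2/2>(\varepsilon/R)^2.$$

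*The wall hides the slope.* Suppose that $z\le\rho$ and $\|x\|\ge4\sqrt{\varepsilon/\beta}$. Then $G(\|x\|-G/\beta)\ge4\varepsilon\ge2\varepsilon+\delta z$. By (3), $\nabla\ell(z,x)=(0,G\hat x)$.

*The perturbed weight lands on the wall.* Let the current iterate be $(0,x)$, and let $\bar\xi\sim\mathcal N(0,\nu^2I_k/k)$ be the batch noise. Call the step *good* if $\|\bar\xi\|\ge\nu/2$ and $|\langle\bar\xi,\hat x\rangle|\le\|\bar\xi\|/2$. The conditional probability of this event does not depend on $x$, and it tends to $1$ as $k\to\infty$. Choose $k$ so that it is at least $1-0.01/(T+1)$.

On a good step, every $a\ge0$ satisfies
$$\tfrac12(a^2+\|\bar\xi\|^2)\le\|a\hat x+\bar\xi\|^2\le\tfrac32(a^2+\|\bar\xi\|^2).$$
The mini-batch gradient is $\hat g=(\lambda\delta,\ q\hat x+\bar\xi)$. The $x$-part of the perturbed weight is
$$x^p=\frac{\rho}{\|\hat g\|}(q'\hat x+\bar\xi),\qquad q'=q+\frac{\|x\|\|\hat g\|}{\rho}\ge q.$$
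With $N=q^2+\|\bar\xi\|^2\ge\nu^2/4$, we get
$$\|x^p\|^2\ge\frac{\rho^2N/2}{\delta^2+3N/2}\ge\frac{\rho^2\nu^2}{8\delta^2+3\nu^2}\ge\frac{\rho^2}{11}\min\Big\{1,\frac{\nu^2R^2}{4\varepsilon^2}\Big\}\ge\frac{16\varepsilon}{\beta}.$$
The last inequality uses the hypotheses on $\varepsilon$ and $B$.

The $z$-coordinate of the perturbed weight is at most $\rho$. So on a good step, $h_t$ has zero $z$-coordinate. By induction and a union bound, $z_t=0$ for all $t\le T$ with probability at least $0.99$. The argument uses only the zero-respecting property of the update. ∎

### Proof of Corollary 1

Sufficiency follows from Theorem 1 with Markov's inequality, and from Theorem 2 with $p=1/2$. We prove necessity row by row.

*Oscillation and noise.* Theorems 4 and 5 give the right column. For the left column, apply them with $R=\rho$ and with $\rho\varepsilon$ in place of $\varepsilon$. The resulting instances have initial gap at most $\beta\rho^2/2\le\Delta$, and their stalled iterates have gradient norm greater than $\varepsilon$.

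*Negative curvature.* Let $\ell(x,y)=\varphi(x)+\mu y^2/2$, where $\varphi(x)=-\mu x^2/2$ for $|x|\le\rho$, and $\varphi(x)=\mu(|x|-2\rho)^2/2-\mu\rho^2$ otherwise. Start at $w_0=(\rho,0)$, where the gap is $\mu\rho^2/2\le\Delta$. The perturbed weight is the saddle point $(0,0)$, so SAM never moves. Its gradient norm remains $\mu\rho$, and hence $\mu\rho\le\varepsilon$ is necessary.

*Training time.* On $\mathbb R$, let $\ell(w)=\beta w^2/2$ for $|w|\le\delta/\beta$, and $\ell(w)=\delta|w|-\delta^2/(2\beta)$ otherwise. While the iterates stay above $\delta/\beta$, we have $h_t=\delta$, and each step has length at most $\alpha\delta$. So if $w_0\ge4\delta/\beta$ and $\alpha\delta T\le w_0/2$, then $w_t\ge w_0/2$ for all $t\le T$. At these iterates, $\ell'(w_t)=\delta$ and $\ell(w_t)\ge3\delta w_0/8$.

For the left column, take $\delta=2\varepsilon$ and $w_0=\Delta/\delta$. Then SAM fails whenever $\alpha T\le\Delta/(8\varepsilon^2)$. For the right column, take $\delta=4\varepsilon/R$ and $w_0=R$. Then SAM fails whenever $\alpha T\le R^2/(8\varepsilon)$. In both cases, $w_0\ge4\delta/\beta$ holds for small $c$.

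Finally, $\alpha=(1-\gamma)\kappa$, so the oscillation and training-time conditions combine to give the stated iteration counts. ∎
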